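\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent{\sl #1}.\ }{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\FI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf On the Optimal Weight in Generalized Score Matching for Concentrated Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kume and Walker proposed choosing the weight in generalized score matching by transforming the data to normality. We determine when this is optimal for smooth exponential families as a concentration parameter $\nu$ grows, under moment conditions. For two parameters on the line, the information lost relative to maximum likelihood is $4/3$ times the squared skewness of the transformed data, up to $O(\nu^{-2})$. With more parameters, and a nonvanishing Wronskian, the best transformation goes only three quarters of the way from an intrinsic scale to normality. For $d+1$ parameters in $d$ dimensions, with the sufficient statistic tracing a strongly convex hypersurface, the fixed weight that is optimal to leading order is given by the Blaschke metric. For these families we also find the least loss over all weights, including those depending on the true parameter. It is $(K\kappa^2+o(1))\nu^{-2}$ for $d=1$, $(J/54+o(1))\nu^{-1}$ for $d=2$, and smaller than every power of $1/\nu$ for $d\ge3$. Here $\kappa$ is the affine curvature, $J$ is the Pick invariant and $K$ is a universal constant.
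\end{abstract}

\section{Introduction}

Generalized score matching estimates the parameter $\theta\in\mathbb R^p$ of a density $f_\theta$ on $\X\subset\mathbb R^d$ by minimizing
\begin{equation}\label{obj}
\sum_{i=1}^n\big\{s_\theta^\top Ws_\theta+2\dv(Ws_\theta)\big\}(x_i),\qquad s_\theta=\nabla_x\log f_\theta ,
\end{equation}
where the weight $W(x)$ is a positive semidefinite matrix. No normalizing constant is needed. The case $W=I$ is due to \citet{H05}; for other weights see \citet{Yu}, \citet{Barp} and \citet{SW}. Unweighted score matching on transformed data $g(x_i)$ corresponds to
$$W_g=(Dg^\top Dg)^{-1},$$
see \citet{GL} and \citet{KW}.

The variance of the estimator depends heavily on $W$. \citet{KW} argue that the best $g$ makes the data as normal as possible, since score matching is maximum likelihood for the normal model. They select a Box--Cox transformation by the Anderson--Darling statistic, and compare it with the generalized method of moments (GMM) built from several weights. Their case for optimality is heuristic and numerical.

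Existing efficiency results mostly take the weight as given. \citet{FL} exhibit Gaussian models in which score matching is maximum likelihood, and \citet{MKL} compute its efficiency for the von Mises law. \citet{KHR} and \citet{QR} bound the variance through Poincar\'e constants, and \citet{Pab} treat polynomial families. \citet{NY1,NY2} give a criterion for exact efficiency, and the first of these papers reduces the variance by adding Stein moment functions. \citet{Sh} derive weights from convex barriers and compare them by simulation. We are not aware of an earlier solution of the optimization over $W$ for a general class of multiparameter models.

We solve it for concentrated exponential families, where $\theta=\nu\eta$ and $\nu\to\infty$ after $n\to\infty$. Such small dispersion limits \citep{Jor} are the classical setting for normalizing transformations. The criterion is the loss $\ell=\tr(\FI\Sigma)-p$, where $\FI$ is the Fisher information and $\Sigma$ the asymptotic covariance of the estimator. By a dispersion family we mean one with $p=d+1$ whose sufficient statistic traces a strongly convex hypersurface. The gamma, beta, inverse Gaussian, Dirichlet and Wishart families, with all parameters unknown, are examples. Under the moment conditions of Sections 2 and 3, the results are these.

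\begin{description}
\item 1. In a dispersion family, a fixed weight has vanishing loss in every direction $\eta$ exactly when it has the form $e^\rho W_B$, where $W_B$ is the inverse of the Blaschke metric. Its loss is then $\nu^{-1}\{(3d+2)J/(6d)+(d+2)|\nabla\rho|^2\}+O(\nu^{-2})$. This singles out $W_B$, which has a closed form (Theorem \ref{fixed}).

\item 2. In a dispersion family on the line, the loss is a universal multiple of the Anderson--Darling distance from normality, up to $O(\nu^{-2})$. Here the population version of the Kume--Walker rule is optimal to order $\nu^{-1}$ (Theorem \ref{line} and Corollary \ref{bc}).

\item 3. With more parameters, normalizing overshoots. The best transformation removes three quarters of the skewness present on an intrinsic scale. This holds on the line when the Wronskian is nonzero, and, among standardizing transformations, for polynomial families in every dimension (Theorem \ref{three}).

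\item 4. In a dispersion family, the least loss over all weights, with no restriction on how they depend on $\theta$, behaves differently for $d=1$, $d=2$ and $d\ge3$. We obtain the sharp constants in the first two cases and efficiency to all orders in the third (Theorem \ref{all}). On the line, when $\kappa\ne0$, GMM with three fixed weights has a smaller order of loss than every single weight (Proposition \ref{gmm}).
\end{description}

The Blaschke metric, Pick invariant and affine curvature are classical; see \citet{NS}. The lower bounds borrow the duality between stresses and infinitesimal bendings from the theory of shells \citep{Vek}, with the weight in the role of the stress.

Section 2 sets up the loss and its expansion. Section 3 treats fixed weights and normalizing transformations, and Section 4 families with more parameters. Section 5 works out two models. Section 6 contains the theory over all weights, and Section 7 a discussion.

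\section{Generalized score matching and information loss}

Let $\X$ be open and connected, and $f_\theta\propto b\exp(\theta\cdot T)$, with $b>0$ and $T$ smooth and $1,T_1,\dots,T_p$ linearly independent. A weight is any locally Lipschitz field of symmetric positive semidefinite matrices. The minimizer of (\ref{obj}) solves $\sum_i\psi(x_i)=0$, where
$$\psi_j=-\dv(f_\theta W\nabla T_j)/f_\theta .$$
We call $W$ \emph{admissible} at $\theta$ if $E|\psi|^2<\infty$, the matrix $B_{jk}=E(\nabla T_j\cdot W\nabla T_k)$ is finite and invertible, and the Stein identities $E\psi=0$ and $E\psi T^\top=B$ hold. Since $\psi$ is affine in $\theta$, the estimator is then asymptotically normal with covariance $\Sigma=B^{-1}E(\psi\psi^\top)B^{-\top}$.

Regressing $\psi$ on $T$, with $\FI=\operatorname{Cov}T$ and $A=B\FI^{-1}$, gives
\begin{equation}\label{reg}
\psi=A(T-ET+R),\qquad \ell(W)=\tr(\FI\Sigma)-p=E(R^\top\FI^{-1}R),
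\end{equation}
where $R$ is orthogonal to $1$ and $T$. Every linear function of $\theta$ is estimated with efficiency at least $1/(1+\ell)$. The loss is unchanged by invertible affine maps of $T$, by constant factors in $W$, and by changes of coordinates, with $W^{-1}$ transforming as a metric.

Fix $\eta\in\mathbb R^p$ and $m\in\X$, and put $u=\eta\cdot\{T(m)-T\}$. Call a function $h$ \emph{moderate} if for each $q\ge1$ there is a $\nu$ with $\int(1+|h|^q)e^{-\nu u}b<\infty$. We assume throughout:
\begin{description}
\item (C) The function $u$ is positive off $m$, has compact sublevel sets and has positive definite Hessian at $m$, and $T$ is moderate.
\end{description}
From now on $\theta=\nu\eta$. A smooth positive definite weight, not depending on $\nu$, is called moderate if all the functions $\nabla T_j\cdot W\nabla T_k$ and $\dv(bW\nabla T_j)/b$ are moderate. Such a weight is admissible for large $\nu$, as one sees by integrating by parts against a cutoff $\chi(u/t)$ and letting $t\to\infty$. A transformation $g:\X\to\mathbb R^d$ is \emph{regular} if it is a diffeomorphism onto its image and both $g$ and $W_g$ are moderate.

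Take local coordinates $x$ centred at $m$ in which
$$u=\tfrac12|x|^2+c(x)+O(|x|^4),$$
with $c$ a cubic form, and extend $x$ to a smooth moderate function on $\X$. The Jacobian is absorbed in $b$, and $\beta=\nabla\log b(0)$. Put
$$\eps=\nu^{-1/2},\qquad y=x/\eps,\qquad U=\nu u .$$
We write $E_0$ for expectation when $y$ is standard normal, and $H_j$ for the monic Hermite polynomials. For random variables, $O(\eps^k)$ is meant in every $L^q(f_{\nu\eta})$.

\begin{lemma}\label{lap} (Laplace expansion).
For a polynomial $P$ there is an asymptotic expansion
$$EP(y)\sim E_0\{P(y)(1+\eps q_1+\eps^2q_2+\cdots)\},\qquad q_1=\beta\cdot y-c(y),$$
where $q_j$ is a polynomial with the parity of $j$. A moderate function vanishing near $m$ is $O(\eps^N)$ for all $N$. A smooth moderate function differs from its Taylor polynomial of degree $N-1$ in $x=\eps y$ by $O(\eps^N)$.
\end{lemma}

\begin{pf}
Outside a neighbourhood of $m$ we have $u\ge a>0$, so the integral of $|h|^qe^{-\nu u}b$ there is $O(e^{-a\nu})$ for moderate $h$. The normalizing constant is of order $\eps^d$. In a small neighbourhood $U\ge|y|^2/4$, and Taylor's formula applies under the integral with Gaussian domination. The parity holds because $U$ and $b(\eps y)$ are unchanged by $(y,\eps)\mapsto(-y,-\eps)$.
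\end{pf}

In each case below we make an affine change of $T$ so that $T_j$ has a homogeneous leading term $S_j^0$ at $m$, of degree $k_j\ge1$, with the $S_j^0$ linearly independent. We then use the statistic $S_j=\eps^{-k_j}T_j=S_j^0(y)+O(\eps)$ in (\ref{reg}). Up to a constant factor, near $m$,
\begin{equation}\label{psi}
\psi_j=\delta_\eps(W\nabla S_j),\qquad \delta_\eps F=F\cdot\nabla U-\dv F-F\cdot\nabla\log b,
\end{equation}
with derivatives taken in $y$. Let $\FI_0$ be the covariance of $S^0$ under $E_0$. For a polynomial $r$, let $r^\perp$ be its residual after projection on $1,S_1^0,\dots,S_p^0$ under $E_0$, taken componentwise for vectors.

\begin{lemma}\label{loss}
Suppose that $k\ge1$ and that admissible weights satisfy
\begin{equation}\label{form}
\psi=A_\eps S+a_\eps+\eps^kr(y)+O(\eps^{k+1}),
\end{equation}
where $r$ is polynomial, $A_\eps$ and $a_\eps$ are nonrandom, and $A_\eps=A_0+O(\eps)$ with $A_0$ invertible. Then
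$$\ell=\eps^{2k}E_0\big|\FI_0^{-1/2}A_0^{-1}r^\perp\big|^2+O(\eps^{2k+1}).$$
For a moderate weight the error is $O(\eps^{2k+2})$.
\end{lemma}

\begin{pf}
By Lemma \ref{lap}, the regression coefficients of $r(y)$ on $(1,S)$ are within $O(\eps)$ of their Gaussian values. So in (\ref{reg}) we have $A=A_0+O(\eps)$ and $AR=\eps^kr^\perp+O(\eps^{k+1})$, which gives the formula.

For a moderate weight, $S_j$ and $\psi_j$ have full expansions, and these are multiplied by $(-1)^{k_j}$ under $(y,\eps)\mapsto(-y,-\eps)$. Changing the sign of $\eps$ therefore conjugates the series for $\FI$, $B$ and $E\psi\psi^\top$ by the same diagonal matrix of signs. Hence the series for $\ell$ is even.
\end{pf}

\section{The optimal fixed weight and normalizing transformations}

Let $p=d+1$ and define
$$G_{ij}=\det(\partial_1T,\dots,\partial_dT,\partial_i\partial_jT).$$
Suppose $G$ is definite everywhere, and change its sign if necessary to make it positive. The \emph{Blaschke weight} is
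\begin{equation}\label{WB}
W_B=(\det G)^{1/(d+2)}\,G^{-1}.
\end{equation}
A change of coordinates with Jacobian matrix $P$ sends $G$ to $|\det P|P^\top GP$, so $W_B^{-1}$ transforms as a metric. It is the Blaschke metric of the hypersurface $T(\X)$. An affine change of $T$ multiplies it by a constant.

Each $m\in\X$ determines, up to a positive factor, a direction $\eta$ for which $\eta\cdot T$ has a local maximum at $m$. We speak of a \emph{dispersion family} if, in each of these directions, (C) holds and $W_B$ is moderate.

After an affine change we have $T=(x,u(x))$ near $m$, with $u=\frac12|x|^2+c(x)+O(|x|^4)$. Replacing $x$ by $x+au$, for a vector $a$, subtracts $\frac12(a\cdot x)|x|^2$ from $c$. Exactly one $a$ makes $c$ harmonic. The resulting \emph{normal coordinates} are unique up to an orthogonal map, and in them we define
$$J=\sum_{i,j,k}(\partial_i\partial_j\partial_kc)^2 .$$
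When $d=1$ we have $c=0$, and we define $\kappa$ by $u=x^2/2+\kappa x^4/8+O(x^5)$. Up to normalization, $J$ and $\kappa$ are the Pick invariant and the affine curvature at $T(m)$. In normal coordinates $G=D^2u$, $S=(y,U)$ and $\FI_0=\diag(I,d/2)$. We write vectors in $\mathbb R^{d+1}$ as $r=(r_y,r_u)$.

\begin{theorem}\label{fixed}
Let $W$ be a moderate weight for a dispersion family.
\begin{description}
\item (a) $\ell(W)\to0$ if and only if $W(m)$ is proportional to $W_B(m)$.
\item (b) If $W=e^\rho W_B$, then
$$\ell(W)=\frac1\nu\left\{\frac{3d+2}{6d}\,J+(d+2)|\nabla\rho|^2\right\}+O(\nu^{-2}),$$
where $|\nabla\rho|^2$ denotes $\nabla\rho^\top(D^2u)^{-1}\nabla\rho$ at $m$.
\end{description}
Thus, among moderate weights whose loss vanishes in every direction, the constant multiples of $W_B$ minimize the coefficient of $\nu^{-1}$ in all directions at once, and no other weight does.
\end{theorem}

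\begin{pf}
Use normal coordinates, so that $W_B(m)=I$, and let $W_0=W(m)$. By (\ref{psi}),
$$\psi=(W_0y,\ y\cdot W_0y-\tr W_0)+O(\eps).$$
Hence $B\to\diag(W_0,\tr W_0)$ and $E\psi\psi^\top\to\diag(W_0^2,2\tr W_0^2)$. It follows that $\ell\to d\tr(W_0^2)/(\tr W_0)^2-1$, and (a) is the equality case of Cauchy--Schwarz.

For (b), take $\rho(m)=0$ and put $a=\nabla\rho(m)$. Since $\tr D^2c=0$, we have $W=I+\eps\{(a\cdot y)I-D^2c(y)\}$ to first order. Euler's identities $D^2c\,y=2\nabla c$ and $y\cdot\nabla c=3c$ give, to the same order,
$$W\nabla U=y+\eps\{(a\cdot y)y-\nabla c\},\qquad \nabla U\cdot W\nabla U=2U+\eps\{(a\cdot y)|y|^2-2c\}.$$
The other terms of (\ref{psi}) are affine in $y$ to this order. So (\ref{form}) holds with $k=1$, $A_0=\diag(I,2)$ and
\begin{equation}\label{r1}
r_y^\perp=(a\cdot y)y-a|y|^2/d-\nabla c,\qquad r_u^\perp=(a\cdot y)(|y|^2-d-2)-2c .
\end{equation}
The coefficient in Lemma \ref{loss} is
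\begin{equation}\label{norm}
E_0|r_y^\perp|^2+\frac1{2d}E_0(r_u^\perp)^2 .
\end{equation}
As $c$ is harmonic, $E_0c^2=J/6$ and $E_0|\nabla c|^2=J/2$. The cross terms between $a$ and $c$ vanish, by orthogonality of spherical harmonics of different degrees. Therefore
$$E_0|r_y^\perp|^2=\frac{(d+2)(d-1)}d|a|^2+\frac J2,\qquad E_0(r_u^\perp)^2=2(d+2)|a|^2+\frac{2J}3,$$
which gives (b). The last statement follows since $\X$ is connected.
\end{pf}

The weight $W_B$ can come from a transformation only if the Blaschke metric is flat. On the line it always does, with
$$g_B(x)=\int^x|T_1'T_2''-T_2'T_1''|^{1/3}.$$
The next result shows that $g_B$ is a normalizing transformation. Let $F$ be the distribution function of $g(X)$ after standardizing its mean and variance, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
$$\mathrm{AD}(g)=\int\frac{(F-\Phi)^2}{\Phi(1-\Phi)}\,\phi,\qquad C_0=\int\frac{H_2^2\,\phi^3}{\Phi(1-\Phi)} .$$

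\begin{theorem}\label{line}
For a dispersion family with $d=1$, and every regular transformation $g$,
$$\ell(W_g)=\frac43\,\mathrm{skew}\{g(X)\}^2+O(\nu^{-2})=\frac{48}{C_0}\,\mathrm{AD}(g)+O(\nu^{-2}).$$
Moreover $\ell(W_B)=\frac94\kappa^2\nu^{-2}+O(\nu^{-3})$.
\end{theorem}

\begin{pf}
After an affine change, $g=x+ax^2+O(x^3)$ in the normal coordinate. Then $\rho'(m)=-4a$, so $\ell(W_g)=48a^2\eps^2+O(\eps^4)$ by Theorem \ref{fixed}. By Lemma \ref{lap} and parity, $g/\eps=y+\eps ay^2+\cdots$ has skewness $6a\eps+O(\eps^3)$. This is the first equality.

Let $Y$ be the standardized variable. Taylor expansion shows that on $|t|\le\eps^{-1/10}$ its density is
$$\phi(t)\{1+\eps p_1(t)+\eps^2p_2(t)\}+O(\eps^3e^{-t^2/4}),$$
with $p_1$ an odd cubic and $p_2$ an even polynomial. Every moment of $Y$ is bounded as $\eps\to0$, so $P(|Y|>t)=O(t^{-N})$ for each $N$. Matching the mass, mean and skewness gives $E_0p_2=0$ and $p_1=aH_3$. Integrating from the nearer tail, we get
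$$F=\Phi-\eps aH_2\phi+\eps^2P\phi+e,\qquad\int e(t)^2(1+|t|)\,dt=O(\eps^6),$$
with $P$ an odd polynomial. The function $\phi/\{\Phi(1-\Phi)\}$ is even and is $O(1+|t|)$. So the term in $\eps^3$ integrates to zero and $\mathrm{AD}(g)=C_0a^2\eps^2+O(\eps^4)$. This is the second equality.

Finally, $W_B=(u'')^{-2/3}=1-\kappa x^2+O(x^3)$. For any $W=1+tx^2+O(x^3)$ we have, to second order,
\begin{equation}\label{sec}
WU'=y+\eps^2(t+\kappa/2)y^3,\qquad WU'^2=2U+\eps^2(t+3\kappa/4)y^4,
\end{equation}
and the other terms of (\ref{psi}) are affine in $S$ to this order. So $W_B$ satisfies (\ref{form}) with $k=2$ and
\begin{equation}\label{r2}
r^\perp=-\kappa\,(H_3/2,\ H_4/4).
\end{equation}
Then (\ref{norm}) equals $\kappa^2(3/2+3/4)$.
\end{pf}

\begin{corollary}\label{bc}
Consider a dispersion family on $(0,\infty)$ in which every power of $x$ is moderate, both as a function and as a weight. Let $L$ be a compact interval containing $\lambda^*=1+mG'(m)/\{3G(m)\}$. If $\lambda_\nu$ minimizes the Anderson--Darling distance of $(x^\lambda-1)/\lambda$ over $L$, then the weight $x^{2(1-\lambda_\nu)}$ has loss $O(\nu^{-2})$. Every fixed $\lambda\ne\lambda^*$ has loss of exact order $\nu^{-1}$.
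\end{corollary}

\begin{pf}
Here $e^\rho=x^{2-2\lambda}G^{2/3}$, so $\rho'(m)=0$ exactly when $\lambda=\lambda^*$. The errors in Theorem \ref{line} are uniform over $L$. Indeed the derivatives near $m$ are continuous in $\lambda$, and the functions involved are dominated by $x^N+x^{-N}$ times a fixed moderate function. The distance at $\lambda^*$ is $O(\nu^{-2})$, hence so is the distance at $\lambda_\nu$, and hence so is its loss.
\end{pf}

\section{Multiparameter exponential families}

Normality is not the right target in general. Say that the family has \emph{degree $k\ge2$ on the scale $x$} if $x$ is a system of coordinates centred at $m$ and, after an affine change, the components of $T$ are
$$T_\alpha=x^\alpha+O(|x|^{|\alpha|+2}),\qquad 1\le|\alpha|\le k,$$
where $\alpha$ runs over multi-indices. The family generated by all polynomials of degree at most $k$ has this property on its original scale.

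So does every family on the line whose Wronskian $G=\det(T',\dots,T^{(p)})$ is nonzero at $m$, with $k=p$, on the scale
$$\int_m^x|G|^{2/\{p(p+1)\}} .$$
To see this, note that on this scale the Wronskian is constant. Choose $T_j=x^j+O(x^{p+1})$. Then $0=G'=\det(T',\dots,T^{(p-1)},T^{(p+1)})$ at $m$, which forces $T_p=x^p+O(x^{p+2})$.

The property is preserved by linear maps of $x$, so we take $u=\frac12|x|^2+c(x)+O(|x|^4)$. Consider regular transformations that are standardizing, in the sense that
$$g(x)=x+\Gamma(x)+O(|x|^3),$$
with $\Gamma$ a homogeneous quadratic vector field. For $d=1$ this is no restriction, up to affine maps of $g$. By Lemma \ref{lap} in the coordinates $g$, the third cumulant tensor of $g(X)/\eps$ is $-\eps D^3(c-x\cdot\Gamma)+O(\eps^3)$. Thus $g$ normalizes to first order when $x\cdot\Gamma=c$. The unique gradient field doing so is $\Gamma=\nabla c/3$.

\begin{theorem}\label{three}
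Suppose (C) holds and the family has degree $k$ on the scale $x$. There is a positive definite quadratic form $\mathcal Q$, depending only on $d$ and $k$, such that every regular standardizing $g$ has
$$\ell(W_g)=\nu^{-1}\mathcal Q\big(\nabla c-\Gamma-\nabla(x\cdot\Gamma)\big)+O(\nu^{-2}).$$
The loss is $O(\nu^{-2})$ if and only if $\Gamma=\nabla c/4$. For $\Gamma=t\nabla c/3$ the leading term is $(1-4t/3)^2\mathcal Q(\nabla c)/\nu$.
\end{theorem}

\begin{pf}
We have $S_\alpha=y^\alpha+O(\eps^2)$, and $W_g=I-\eps(D\Gamma+D\Gamma^\top)(y)$ to first order. Since $D\Gamma\,y=2\Gamma$ and $D\Gamma^\top y=\nabla(y\cdot\Gamma)-\Gamma$, to first order
$$W_g\nabla U=y+\eps Q,\qquad Q=\nabla c-\Gamma-\nabla(y\cdot\Gamma).$$
By (\ref{psi}),
$$\psi_\alpha=(y\cdot\nabla-\Delta)y^\alpha+\eps\{Q\cdot\nabla y^\alpha+\text{terms of degree less than }|\alpha|\}+O(\eps^2).$$
So (\ref{form}) holds at first order. The matrix $A_0$ represents $y\cdot\nabla-\Delta$ on polynomials of degree at most $k$ modulo constants, and its eigenvalues are $1,\dots,k$. Also $r^\perp_\alpha=(Q\cdot\nabla y^\alpha)^\perp$ is linear in $Q$. Lemma \ref{loss} now gives the expansion.

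For $y^\alpha=y_i^k$, the polynomial $Q\cdot\nabla y^\alpha=ky_i^{k-1}Q_i$ is homogeneous of degree $k+1$. Its residual vanishes only if $Q_i=0$. Hence $\mathcal Q$ is positive definite.

If $Q=0$ then $\Gamma=\nabla(c-x\cdot\Gamma)$, and Euler's identity gives $x\cdot\Gamma=3(c-x\cdot\Gamma)$. So $x\cdot\Gamma=3c/4$ and $\Gamma=\nabla c/4$. Conversely, $\Gamma=t\nabla c/3$ gives $Q=(1-4t/3)\nabla c$.
\end{pf}

The optimal transformation therefore keeps one quarter of the skewness. When $c\ne0$, no normalizing transformation of this form is optimal, and the gradient one leaves one ninth of the loss incurred on the scale $x$. When $k=2$, the function $u$ is a combination of the $T_\alpha$ with $|\alpha|=2$, so $c=0$. This is why the two prescriptions agree in Theorem \ref{line}.

\section{Illustration: Gamma and Dirichlet models}

For the gamma law with shape $\alpha$ and mean $m$, take $T=(\log x,x)$, $b=1/x$ and $\nu=\alpha$. Then $u=e^t-1-t$ with $t=\log(x/m)$, and all powers of $x$ are moderate. Since $G=x^{-2}$, we get $W_B=x^{4/3}$, and $g_B$ is the cube root of \citet{WH}. The normal coordinate is $t+u/3$, which gives $\kappa=-2/9$. For the power weights considered by \citet{KW},
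$$\ell(x^\xi)=\frac{3(\xi-4/3)^2}{\alpha}+O(\alpha^{-2}),\qquad \ell(x^{4/3})=\frac1{9\alpha^2}+O(\alpha^{-3}).$$
As a check, $\xi=2$ is the classical method of moments. Its variance for $\alpha$ is $2\alpha(\alpha+1)$, against $2\alpha^2-2\alpha/3+O(1)$ for maximum likelihood, a relative excess of $4/(3\alpha)$ to leading order.

For the Dirichlet law with parameters $\nu m_0,\dots,\nu m_d$, where $\sum m_i=1$, take $T_i=\log x_i$ and $b=\prod x_i^{-1}$. All powers of the $x_i$ are moderate. Write $\log(x_i/m_i)=s_i-u$ with $\sum m_is_i=0$. Then $T(\X)$ is the graph of $u=\log\sum m_ie^{s_i}$, and (\ref{WB}) is the case $\xi=1/(d+2)$ of
$$W_\xi=\Big(\prod_{i=0}^dx_i\Big)^{\xi}\,(\diag x-xx^\top),\qquad x=(x_1,\dots,x_d).$$

To find $J$, put $M=\sum1/m_i$. The function $u$ is the cumulant generating function of a categorical vector. Its standardized values $v_i$ satisfy $v_i\cdot v_j=\delta_{ij}/m_i-1$. So the third cumulant tensor has squared norm $M-3d-1$, and its trace has squared norm $M-(d+1)^2$. Subtracting $3/(d+2)$ times the second from the first gives $J=(d-1)(M-1)/(d+2)$. By Theorem \ref{fixed},
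$$\nu\,\ell(W_\xi)\to\frac{(3d+2)(d-1)(M-1)}{6d(d+2)}+(d+2)\Big(\xi-\frac1{d+2}\Big)^2\{M-(d+1)^2\}.$$
The entropic barrier of \citet{Sh} is $\xi=0$, and the uncapped product weight of \citet{SW} is $\xi=1$. The optimal exponent lies strictly between them.

\section{Theoretical limits over all weights}

Let $\ell^*$ be the infimum of $\ell(W)$ over all weights admissible at $\theta=\nu\eta$. These may depend on $\theta$ in any way, and may degenerate or oscillate on any scale.

\begin{theorem}\label{all}
For a dispersion family, as $\nu\to\infty$,
$$\ell^*=\begin{cases}(K\kappa^2+o(1))\,\nu^{-2},& d=1,\\[2pt] (J/54+o(1))\,\nu^{-1},& d=2,\\[2pt] O(\nu^{-N})\ \text{ for every }N,& d\ge3.\end{cases}$$
The universal constant $K$ is given by (\ref{K}) and satisfies $15/92\le K\le1/4$.
\end{theorem}

We work in normal coordinates. The proof rests on two lemmas, one for constructing weights and one for constraining them.

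Let $\delta F=y\cdot F-\dv F$, applied to matrices column by column. For a symmetric matrix $\sigma(y)$ of polynomials put
$$\Lambda\sigma=(\delta\sigma,\ \delta(\sigma y)).$$
Suppose $W_B$ satisfies (\ref{form}), and add to it $\eps^k\chi(\eps^ay)\sigma(y)$ within the chart. Here $\chi$ is a compactly supported cutoff equal to one near the origin. For small $a>0$ the added term tends to zero uniformly, so the new weight is positive definite and admissible. The event that the cutoff differs from one has probability $O(\eps^N)$ for every $N$. Hence $\psi$ still has a full expansion with polynomial coefficients, and (\ref{form}) holds with
\begin{equation}\label{corr}
r\ \text{ replaced by }\ r+\Lambda\sigma .
\end{equation}
The same is true of any finite number of successive corrections.

Call a polynomial vector field $Z$ \emph{conformal} if $\sym DZ=\zeta I$ for a scalar function $\zeta$, and put
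$$V[Z]=(Z-\zeta y,\ \zeta).$$
These are infinitesimal bendings of the paraboloid. For $d=1$ every $Z$ is conformal. For $d=2$ the conformal fields are the polynomials in $z=y_1+iy_2$. For $d\ge3$, Liouville's theorem \citep[Chapter 1]{Scho} states that they are
\begin{equation}\label{liou}
Z=a+\Omega y+ty+2(v\cdot y)y-|y|^2v,
\end{equation}
with $a,v\in\mathbb R^d$, $t\in\mathbb R$ and $\Omega$ antisymmetric. This is the source of the three cases.

\begin{lemma}\label{range}
If a polynomial $r$ satisfies $E_0(V[Z]\cdot r)=0$ for all conformal $Z$, then $r=\Lambda\sigma$ for some symmetric polynomial matrix $\sigma$.
\end{lemma}

\begin{pf}
We have $y\cdot\delta\sigma-\delta(\sigma y)=\tr\sigma$. Put $\tau=y\cdot r_y-r_u$ and $F=r_y-\delta(\tau I)/d$. It suffices to solve $\delta\sigma_0=F$ with $\sigma_0$ symmetric and trace free, and to take $\sigma=\sigma_0+\tau I/d$.

Let $\mathcal H_j$ be the span of the Hermite polynomials of degree $j$. The operator $\delta$ maps trace free symmetric matrices with entries in $\mathcal H_{j-1}$ into $\mathcal H_j^d$. Its adjoint sends $Z$ to the trace free part of $\sym DZ$. The spaces are finite dimensional, so the range is the orthogonal complement of the conformal fields in $\mathcal H_j^d$. For conformal $Z$,
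$$E_0(Z\cdot F)=E_0(Z\cdot r_y-\zeta\tau)=E_0(V[Z]\cdot r)=0 .$$
So each of the finitely many Hermite components of $F$ is in the range.
\end{pf}

\begin{lemma}\label{test}
Let $W$ be admissible weights, depending on $\nu$, with $E|\psi|^2=O(1)$. Almost everywhere in a fixed neighbourhood of $m$,
\begin{equation}\label{trace}
\nabla U\cdot\psi_y-\psi_u=\tr(WD^2U)\ge0 .
\end{equation}
Let $V$ be polynomial in $(y,\eps)$, and suppose $\mathcal EV=\sym(DV_y+\nabla U\,\nabla V_u^\top)$ is bounded there by $C\eps^k(1+|y|)^N$. Then $E(V\cdot\psi)=O(\eps^k)$.
\end{lemma}

\begin{pf}
The identity in (\ref{trace}) is the product rule applied to $\psi_u=\delta_\eps(W\nabla U)$. In a small neighbourhood $D^2U\ge I/2$ and $|\nabla U|\le C|y|$. As $W$ is positive semidefinite, we get the inequality and the pointwise bound
$$|W|\le C(1+|y|)\,|\psi| .$$
Let $\chi(x)$ be a fixed cutoff supported in this neighbourhood and equal to one near $m$. Integration by parts gives
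$$E(V\cdot\psi)=E\{\chi\tr(W\mathcal EV)\}+\sum_jE(V_j\nabla\chi\cdot W\nabla S_j)+E\{(1-\chi)V\cdot\psi\}.$$
Now use the bound on $W$, Cauchy--Schwarz and Lemma \ref{lap}. The first term is $O(\eps^k)$, and the other two are smaller than any power of $\eps$.
\end{pf}

Both lower bounds begin in the same way. Take a sequence $\nu\to\infty$ and admissible weights with $\ell\to0$. Write $\psi=A(\bar S+R)$ as in (\ref{reg}), with $\bar S=S-ES$, and scale $W$ so that $|A|=1$. Along a subsequence $A\to A_*\ne0$. The matrix $A_*\FI_0=\lim B$ is symmetric and positive semidefinite. Put $\bar S^0=(y,\frac12(|y|^2-d))$. Since $\mathcal EV[Z]=\sym\{(\nabla U-y)\nabla\zeta^\top\}$ is of order $\eps$, Lemma \ref{test} gives
\begin{equation}\label{lim1}
E_0(V[Z]\cdot A_*\bar S^0)=0\quad\text{for all conformal }Z .
\end{equation}
Also $\psi\to A_*\bar S^0$ locally in $L^2(dy)$, so (\ref{trace}) gives
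\begin{equation}\label{lim2}
y\cdot(A_*\bar S^0)_y-(A_*\bar S^0)_u\ge0\quad\text{for all }y .
\end{equation}

\begin{pf}[Proof of Theorem \ref{all} for $d\ge3$]
For $Z$ as in (\ref{liou}),
$$V[Z]=(a+\Omega y-|y|^2v,\ t+2v\cdot y).$$
Every component lies in the span of $1$ and $S^0$. By Lemma \ref{range}, every residual $r^\perp$ is therefore in the range of $\Lambda$.

The weight $W_B$ satisfies (\ref{form}) with $k=1$. Suppose a corrected weight satisfies it at order $k$, with $A_\eps$ and $a_\eps$ polynomial in $\eps$. Apply (\ref{corr}) with $\Lambda\sigma=-r^\perp$. The remaining term $r-r^\perp$ is affine in $S^0=S+O(\eps)$, so it can be absorbed in $A_\eps S+a_\eps$. This gives (\ref{form}) at order $k+1$ with the same $A_0$. By induction and Lemma \ref{loss}, $\ell^*=O(\eps^{2k})$ for every $k$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{all} for $d=2$]
Identify plane vectors with complex numbers. After a rotation, $c=\gamma h$ with $h=\re z^3$. Then $J=144\gamma^2$ and $\nabla c=3\gamma\bar z^2$. We use $E_0|z|^{2j}=2^jj!$ and $\FI_0=I$. Let
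$$V=V[z^4]=(-z^4-2|z|^2\bar z^2,\ 4h),\qquad E_0|V_y|^2=1920,\quad E_0V_u^2=384 .$$
The components of $V$ are orthogonal to $1$ and $S^0$.

\emph{Upper bound.} By (\ref{r1}), $W_B$ satisfies (\ref{form}) with $r=-(\nabla c,2c)$, and $E_0(V\cdot r)=288\gamma-192\gamma=96\gamma$. The polynomial $r^*=(\gamma/36)(V_y,4V_u)$ also has $E_0(V\cdot r^*)=96\gamma$.

Let $t=\arg z$. The first components of $r$ and $r^*$ contain only the modes $e^{4it}$ and $e^{-2it}$, with real coefficients, and their last components only $\cos3t$. For $\alpha\in\mathbb C$ and $j\ge0$, the field $V[\alpha z^j]$ has modes $e^{ijt}$ and $e^{i(2-j)t}$ in its first component, and frequency $j-1$ in its last. So its pairings with $r$ and $r^*$ vanish unless $j=4$, when both equal $96\gamma\re\alpha$. By Lemma \ref{range}, $r^*-r=\Lambda\sigma$ for some $\sigma$. By (\ref{corr}) and (\ref{norm}),
$$\limsup\nu\ell^*\le(\gamma/36)^2(1920+4\cdot384)=8\gamma^2/3=J/54 .$$

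\emph{Lower bound.} It suffices to consider sequences with $\ell=O(\eps^2)$. We first find $A_*$, which is symmetric. Let its diagonal blocks be $P$ and $\mu$, and its off-diagonal block $a$. The cubic term in (\ref{lim2}) is $(a\cdot y)|y|^2/2$, so $a=0$. The remaining terms give $P\ge\mu I/2$ and $\mu\ge0$. Write $Py=\lambda z+\omega\bar z$, with $\lambda$ real. For $Z=\alpha z^3$, the first component of $V[Z]$ is $-\frac12\alpha z^3-\frac32\bar\alpha|z|^2\bar z$, and (\ref{lim1}) reads $-12\re(\alpha\omega)=0$. Hence
$$A_*=\diag(\lambda,\lambda,\mu),\qquad 0\le\mu\le2\lambda,\quad\lambda>0 .$$

Next we adapt $V$ to the perturbed surface. Put
$$Z_\eps=z^4+\eps\gamma\big(6z^3\bar z^2+\tfrac{12}5\bar z^5\big),\quad \zeta_\eps=4h+18\eps\gamma|z|^4,\quad V_\eps=\big(Z_\eps-\zeta_\eps(y+\eps\nabla c),\ \zeta_\eps\big).$$
The matrix $\sym DZ$ acts by $v\mapsto(\re\partial_zZ)v+(\partial_{\bar z}Z)\bar v$, and $D^2c$ acts by $v\mapsto6\gamma\bar z\bar v$. So $\sym DZ_\eps=\zeta_\eps D^2U$ to first order, and $\mathcal EV_\eps$ is of order $\eps^2$. With $M_\eps=E(\bar SV_\eps^\top)$, Lemma \ref{test} gives
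\begin{equation}\label{id2}
\tr(AM_\eps)+E(V_\eps\cdot AR)=O(\eps^2).
\end{equation}
We have $M_\eps=O(\eps)$, because $V$ is orthogonal to $1$ and $S^0$. Further,
$$y\cdot V_{\eps,y}=-3|z|^2h+\eps\gamma\big(-12|z|^6-12h^2+\tfrac{12}5\re z^6\big)+O(\eps^2)$$
and $U-EU=|z|^2/2-1+\eps\gamma h+O(\eps^2)$. Apply Lemma \ref{lap} with $q_1=\beta\cdot y-\gamma h$, using $E_0h^2=24$ and $E_0|z|^2h^2=192$. The terms in $\beta$ vanish on integrating over the angle. Up to $O(\eps^2)$ we get
\begin{align*}
E\{V_{\eps,y}\cdot(y-Ey)\}&=\eps\gamma(-576-288+576)=-288\gamma\eps,\\
E\{\zeta_\eps(U-EU)\}&=\eps\gamma(288+96-288)=96\gamma\eps .
\end{align*}
So (\ref{id2}) becomes $E(V_\eps\cdot AR)=96\gamma(3\lambda-\mu)\eps+o(\eps)$. By Cauchy--Schwarz,
$$\liminf\nu\ell\ge\frac{(96\gamma)^2(3\lambda-\mu)^2}{1920\lambda^2+384\mu^2}=24\gamma^2\,\frac{(3-\mu/\lambda)^2}{5+(\mu/\lambda)^2}.$$
On $0\le\mu/\lambda\le2$ the right side is decreasing, and its least value is $8\gamma^2/3$.
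\end{pf}

\begin{pf}[Proof of Theorem \ref{all} for $d=1$]
Let $r$ be the polynomial (\ref{r2}). Let $\mathcal V$ be the space of pairs $V$, square integrable under $E_0$, whose components are orthogonal to $1,y,y^2$ and which satisfy $E_0(V\cdot\Lambda\sigma)=0$ for all polynomials $\sigma$.

\emph{Upper bound.} By (\ref{corr}), $\limsup\nu^2\ell^*$ is at most the infimum over $\sigma$ of (\ref{norm}) evaluated at $r+\Lambda\sigma$. By Hilbert space duality this infimum equals
\begin{equation}\label{dual}
\sup_{0\ne V\in\mathcal V}\ \frac{\{E_0(V\cdot r)\}^2}{E_0V_y^2+2E_0V_u^2}.
\end{equation}
Write $V_y=\sum v_jH_j$ and $V_u=\sum a_jH_j$. Since $\Lambda H_j=(H_{j+1},H_{j+2}+jH_j)$, the space $\mathcal V$ is defined by $v_j=a_j=0$ for $j\le2$ and
\begin{equation}\label{rec}
v_{j+1}=-(j+2)a_{j+2}-\frac{j}{j+1}a_j,\qquad j\ge0 .
\end{equation}
In particular $v_3=-4a_4$ and $E_0(V\cdot r)=6\kappa a_4$. So (\ref{dual}) equals $K\kappa^2$, where
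\begin{equation}\label{K}
\frac{36}K=\inf\Big\{\sum_jj!\,(v_j^2+2a_j^2):\ V\in\mathcal V,\ a_4=1\Big\}.
\end{equation}
The terms in $v_3$ and $a_4$ alone sum to $144$, and the choice $V_u=H_4$ gives $1104/5$. This proves the bounds on $K$.

\emph{Lower bound.} First, polynomials are dense in $\mathcal V$. Let $\omega_j$ equal one for $j\le n$, decrease linearly to zero at $j=2n$, and vanish thereafter. Replace $a_j$ by $\omega_ja_j$ and define $\tilde v_j$ by (\ref{rec}). For $n\ge3$ this gives a polynomial in $\mathcal V$, and
$$\sum_j(j+1)!\,(\tilde v_{j+1}-\omega_jv_{j+1})^2\le\frac{4(2n+2)}{n^2}\,E_0V_u^2\to0 .$$
It therefore suffices to prove the lower bound given by each polynomial $V$ in (\ref{dual}). Such a $V$ satisfies $V_y'+yV_u'=0$.

Take a sequence with $\ell=O(\eps^4)$. In (\ref{lim1}), the choice $\zeta=H_2$ gives $(A_*)_{22}=2(A_*)_{11}$, and $\zeta=H_3$ gives $(A_*)_{12}=0$. Symmetry of $A_*\FI_0$ gives $(A_*)_{21}=0$. After rescaling $W$, we have $A\to A_0=\diag(1,2)$.

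Replace $y$ by $y-\eps\beta$, and $U$ by $U-\eps\beta y+\eps^2\beta^2/2$. This affine change of $S$ tends to the identity, and Lemma \ref{test} holds in the new variables with the same proof. We still have $U=y^2/2+\eps^2\kappa y^4/8+O(\eps^3)$, and now $EP(y)=E_0P+O(\eps^2)$ for every polynomial $P$. Put
$$V_\eps=V-\Big(\frac{\eps^2\kappa}2\int_0^yt^3V_u'(t)\,dt,\ 0\Big).$$
Then $\mathcal EV_\eps$ is of order $\eps^3$, and $M_\eps=E(\bar SV_\eps^\top)=O(\eps^2)$. By Lemma \ref{test},
$$E(V_\eps\cdot AR)=-\tr(A_0M_\eps)+o(\eps^2).$$
The term $\tr(A_0M_\eps)$ does not depend on the weights. For $W_B$ we have $AR=\eps^2r+O(\eps^3)$, so the left side is $\eps^2E_0(V\cdot r)+o(\eps^2)$. The same therefore holds for our sequence. Since $A_0\FI_0A_0=\diag(1,2)$, Cauchy--Schwarz gives
$$\liminf\nu^2\ell\ge\frac{\{E_0(V\cdot r)\}^2}{E_0V_y^2+2E_0V_u^2},$$
as required.
\end{pf}

The obstruction on the line is visible in (\ref{sec}), where the two equations call for different values of $t$. GMM can supply both.

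\begin{proposition}\label{gmm}
For a dispersion family with $d=1$, let $w_1,w_2,w_3$ be moderate weights whose Wronskian is nonzero at $m$. The optimally weighted GMM estimator based on their six moment functions has loss $O(\nu^{-3})$.
\end{proposition}

\begin{pf}
Optimal GMM is at least as efficient as the estimator defined by any two linear combinations of the moment functions \citep{Han}. Linear combinations of the $w_i$ realize every Taylor polynomial of degree two at $m$. Use one equal to $1-\kappa x^2/2+O(x^3)$ in $\psi_y$, and one equal to $1-3\kappa x^2/4+O(x^3)$ in $\psi_u$. By (\ref{sec}), the resulting estimating function satisfies (\ref{form}) with $k=3$. The Stein identities are linear in the weight, so (\ref{reg}) and Lemma \ref{loss} apply to it.
\end{pf}

\section{Discussion}

For concentrated dispersion families on the line, the proposal of \citet{KW} is correct to leading order. When $\kappa\ne0$ it attains the best rate, $\nu^{-2}$, available to any single weight. The same rate is attained without tuning by (\ref{WB}), with a constant at most $13.8$ times the best possible. GMM with any three distinct moderate powers reaches $O(\nu^{-3})$. In the larger families of Section 4 the normalizing rule should be replaced by the three quarters rule. For dispersion families in higher dimensions it should be replaced by the Blaschke weight.

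The results have three limitations. They concern exponential families, so they do not cover the Weibull model with unknown shape. They are statements about large $\nu$: for the gamma family, $x^{4/3}$ is admissible only when $\alpha>4/3$. Finally, the weights in Corollary \ref{bc}, Theorem \ref{three} and the upper bounds of Theorem \ref{all} are evaluated at the true distribution, and we have not analysed the effect of estimating them. The Blaschke weight requires no such step.

\end{document}
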